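\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ck}{C_{\rm kan}}
\newcommand{\Cm}{C_{\rm mon}}
\newcommand{\Cb}{C_{BB}}
\newcommand{\Cs}{C_{BB}^{\infty}}
\newcommand{\Cc}{C_{BB}^{\rm conv}}
\DeclareMathOperator{\supp}{supp}

\title{Benamou-Brenier Formulation with Feedback Smooth before the Final Time
for Controllable Nonlinear Systems on $\Rd$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
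\maketitle

\begin{abstract}
The Kantorovich and Benamou-Brenier problems of a control-affine system are known
to have the same value when Borel feedback laws are allowed. We show that, for
systems controllable in arbitrarily short time, the value does not change if the
feedback must be $C^\infty$ on $[0,T)\times\Rd$ and must still reach the target
measure exactly at time $T$. The marginals are either both absolutely continuous
or, if the costs are continuous and a Lie rank condition holds, an atomless
initial measure and an arbitrary target. We assume smooth vector fields of at
most linear growth, a closed convex control set, a continuous coercive running
cost whose growth in the control is locally uniform in time and state, and a
moment condition that is automatic for compact supports. The running cost need
not be convex, and singular minimizers are allowed. For these feedback laws the
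continuity equation has a unique solution. The result covers sub-Riemannian and
linear quadratic costs.

For convex running costs and absolutely continuous marginals, we also show that
the convexified problem in density and momentum variables has the Kantorovich
value as soon as almost every pair of endpoints can be joined at finite cost.
Examples show that the conclusions can fail without the controllability or the
continuity hypotheses.
\end{abstract}

\section{Introduction}

This paper asks how regular the feedback laws in the dynamical formulation of
optimal transport can be taken when the transport cost comes from a control
problem. Consider the control-affine system
\begin{equation}\label{eq:sys}
\dot\omega(t)=f(\omega(t),v(t)):=f_0(\omega(t))+\sum_{i=1}^n v_i(t)f_i(\omega(t)),
\qquad v(t)\in U\subseteq\R^n,
\end{equation}
on $\Rd$. Given a horizon $T>0$ and a running cost $L$, let $c(x,y)$ be the
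infimum of $\int_0^TL(t,\omega(t),v(t))\,dt$ over the trajectories from $x$ to
$y$. For probability measures $\mu_0,\mu_T$, the {\it Monge} and {\it Kantorovich}
problems are
\[
\Cm=\inf_{S_\#\mu_0=\mu_T}\int c(x,S(x))\,d\mu_0(x),\qquad
\Ck=\inf_{\gamma\in\Pi(\mu_0,\mu_T)}\int c\,d\gamma,
\]
where $\Pi(\mu_0,\mu_T)$ is the set of couplings. The {\it Benamou-Brenier}
problem \cite{BB} is
\begin{equation}\label{eq:bb}
\Cb=\inf_{\mu,u}\int_0^T\!\!\int_{\Rd}L(t,x,u(t,x))\,d\mu_t(x)\,dt,
\end{equation}
where $u$ is a Borel feedback law and the curve $\mu_t$ joins $\mu_0$ to $\mu_T$
and solves
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla\cdot\big(f(\cdot,u(t,\cdot))\mu_t\big)=0.
\end{equation}

The static problems were studied in \cite{AL09,FR,HPR}. The dynamical problem was
treated in \cite{CGP} for linear systems and in \cite{ELLO} on compact manifolds.
Our starting point is the theorem of Elamvazhuthi \cite{E} that $\Ck=\Cb$ on $\Rd$
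for Tonelli running costs, proved with Bernard's Young measures \cite{Ber}. The
identity has since been obtained for time-dependent linear systems by Einav,
Jiang and M\'esz\'aros \cite{EJM}, and on sub-Riemannian manifolds without
abnormal geodesics by Citti, Galeotti and Pinamonti \cite{CGPi}.

In these identities the feedback is only measurable. Equation \eqref{eq:ce} may
then have many solutions, so applying the feedback need not produce the intended
transport. The curve $\mu_t$ may also be singular, and then it is not admissible
in the convex formulation in terms of densities. Both difficulties are addressed
in \cite{E} through the regularity theory of the Monge problem, for linear
quadratic costs and for driftless systems without singular minimizers.

Regular feedback laws have also been constructed without reference to the optimal
cost. For driftless bracket-generating systems on compact manifolds, smooth
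positive densities can be joined exactly \cite{KL,AC,CV}. For fully actuated
systems, \cite{DMR} gives approximate controllability with Lipschitz feedback and
exact controllability with Borel feedback. The flow matching construction of
\cite{Efm} is exact for general systems, but in general gives only a Borel
feedback. Closer to our question, \cite{CLOS} compares Lagrangian and Eulerian
formulations, including continuous controls, when the terminal measure is free,
and \cite{AEG} approximates sub-Riemannian transport by controlled diffusions.

Our goal is to obtain a smooth feedback, the exact target and a nearly optimal
cost at the same time. Let $\Cs$ be the infimum in \eqref{eq:bb} over feedback
laws that are $C^\infty$ on $[0,T)\times\Rd$ and compactly supported in
$[0,s]\times\Rd$ for every $s<T$. The main result, Theorem \ref{thm:main}, is
\[
\Ck=\Cm=\Cb=\Cs .
\]
It holds in two cases:
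\begin{enumerate}
\item[(i)] both marginals are absolutely continuous;
\item[(ii)] $\mu_0$ is atomless, $\mu_T$ is arbitrary, the costs on the intervals
$[s,T]$ are continuous, and a Lie rank condition holds.
\end{enumerate}
Compared with \cite{E}, we drop the convexity of $L$ in the control. We add
smoothness of the vector fields, local uniformity of the growth of $L$ in the
control, and controllability in arbitrarily short time together with a moment
condition (Assumptions \ref{as:f}, \ref{as:L} and \ref{as:ctrl}). Nothing is
assumed about singular minimizers, and in case (i) the cost $c$ may be
discontinuous. For every feedback in our class, \eqref{eq:ce} has a unique
solution. In particular, for every smooth bracket-generating driftless system of
at most linear growth, the sub-Riemannian Wasserstein distance from an atomless
measure is an infimum over smooth horizontal flows, provided the moments are
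finite (Corollary \ref{cor:sr}). In case (ii) the equality $\Ck=\Cm$ is
Pratelli's theorem \cite{Pra}, and the new point is that the maps are limits of
smooth controlled flows. Unlike $\Cb$ in \cite{E}, the infimum $\Cs$ is in general
not attained.

The second result, Theorem \ref{thm:conv}, concerns the convexified problem. For
convex running costs and absolutely continuous marginals, it replaces the
hypothesis in \cite{E} that some optimal curve is absolutely continuous by the
condition that $c$ is finite $\mu_0\otimes\mu_T$-almost everywhere. It needs no
moment condition and allows bounded controls. Section \ref{sec:ex} shows that
both theorems can fail without their controllability hypotheses, and that
continuity of the cost cannot be dropped in case (ii).

Both proofs rest on Proposition \ref{prop:key}. It says that finitely many smooth
open-loop controls carry almost all of the mass exactly, at almost the Kantorovich
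cost, if the marginals are absolutely continuous. We prove it by separation and a
Lebesgue point argument. The open-loop controls are then merged into one smooth
feedback, and the remaining error is corrected on time intervals that accumulate
at $T$. Atomless singular measures are first regularized by independent random
controls on small pieces. Several ingredients are classical. Merging controls by
dividing momentum by density is the device of \cite[Section 8.1]{AGS} and
\cite{E,Efm}, and nonconvex costs are handled by chattering. Lemma
\ref{lem:nonsing} is a version of the universal nonsingular controls of
\cite{Son,Cor}, with a proof in the spirit of \cite{FS}. The rerouting of mass in
Theorem \ref{thm:conv} is inspired by Beiglb\"ock and Schachermayer \cite{BS}.

\section{Notation and Assumptions}

Let $I=[0,T]$. Measures are finite and Borel, $\|\cdot\|$ is the total variation
norm, and $\nu|_A$ is the restriction of $\nu$ to $A$. Absolute continuity refers
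to Lebesgue measure, and we identify such measures with their densities. Narrow
convergence is convergence against bounded continuous functions. The next two
assumptions are in force throughout.

\begin{assumption}\label{as:f}
The vector fields $f_0,\dots,f_n$ are $C^\infty$, and $|f_i(x)|\le M(1+|x|)$ for
some $M>0$.
\end{assumption}

\begin{assumption}\label{as:L}
The set $U$ is closed and convex and contains $0$. The running cost
$L:I\times\Rd\times U\to[0,\infty)$ is continuous and satisfies the following.
\begin{enumerate}
\item \textbf{(Coercivity)} There are $p>1$, $\alpha>0$ and $\beta\ge0$ with
$L(t,x,u)\ge\alpha|u|^p-\beta$.
\item \textbf{(Locally uniform growth)} For each compact $K\subset\Rd$ there is
$C_K$ with $L(t,x,u)\le C_K(1+L(t',x',u))$ for all $t,t'\in I$, $x,x'\in K$ and
$u\in U$.
\end{enumerate}
\end{assumption}

The last condition holds if $U$ is compact, if $L$ is the sum of a state cost and
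a control cost, or if $L\le C_K(1+|u|^p)$ for $x\in K$. It excludes the Lavrentiev
phenomenon for single trajectories.

For $v\in L^1(I;U)$, let $\Phi^v_{s,t}$ be the flow of \eqref{eq:sys} from time
$s$ to time $t$. It is a diffeomorphism of $\Rd$. Both $\Phi^v_{s,t}(x)$ and its
derivative in $x$ are continuous in $(s,t,x,v)$. We set
\[
J_{s,t}(x,v)=\int_s^tL\big(r,\Phi^v_{s,r}(x),v(r)\big)\,dr,\qquad
c_s(x,y)=\inf\{J_{s,T}(x,v):\Phi^v_{s,T}(x)=y\},
\]
so that $c=c_0$. By Fatou's lemma $J_{s,T}$ is lower semicontinuous. Hence the
sets $\{c_s<a\}$ are analytic, and $c_s$ is universally measurable. If $L$ is
convex in $u$, then $c_s$ is lower semicontinuous \cite[Proposition 3.1]{E}.

A pair $(\mu,u)$ is admissible in \eqref{eq:bb} if $t\mapsto\mu_t$ is a narrowly
continuous curve of probability measures, $u:I\times\Rd\to U$ is Borel with
$\iint|u|\,d\mu_t\,dt<\infty$, and for all $\phi\in C^1_c(I\times\Rd)$,
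\begin{equation}\label{eq:weak}
\int_0^T\!\!\int\big[\partial_t\phi+\nabla\phi\cdot f(x,u)\big]\,d\mu_t\,dt
=\int\phi(T,\cdot)\,d\mu_T-\int\phi(0,\cdot)\,d\mu_0 .
\end{equation}

\begin{definition}\label{def:smooth}
A \textbf{smooth feedback} is a map $u\in C^\infty([0,T)\times\Rd;U)$ whose
restriction to $[0,s]\times\Rd$ has compact support for every $s<T$. Its
closed-loop flow $X_t$, $0\le t<T$, consists of diffeomorphisms of $\Rd$. We say
that $u$ \textbf{transports} $\mu_0$ to $\mu_T$ if $\mu_t:=(X_t)_\#\mu_0$
converges narrowly to $\mu_T$ as $t\uparrow T$. The value $\Cs$ is the infimum of
the cost in \eqref{eq:bb} over all such $u$.
\end{definition}

Our controllability assumption says that it is affordable to apply no control
until time $s$ and only then to steer to the target.

\begin{assumption}\label{as:ctrl}
\textbf{(Short-time controllability with integrable cost)} For every $s\in[0,T)$
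there are Borel functions $a_s,b_s:\Rd\to[0,\infty)$, with $a_s$ locally bounded,
such that
\[
c_s(x,y)\le a_s(x)+b_s(y)\qquad\text{for all }x\in\Rd,\ y\in\supp\mu_T,
\]
and
\[
\int\big[J_{0,s}(x,0)+a_s(\Phi^0_{0,s}(x))\big]\,d\mu_0(x)+\int b_s\,d\mu_T<\infty .
\]
\end{assumption}

For compactly supported marginals this follows from controllability in
arbitrarily short time by bounded controls. See Corollary \ref{cor:cpt}.

\begin{definition}
Let $\mathcal V$ be the smallest family of vector fields that contains
$f_1,\dots,f_n$ and is stable under the Lie brackets $g\mapsto[f_i,g]$,
$i=0,\dots,n$. The \textbf{rank condition} holds if $0$ is an interior point of
$U$ and $\mathcal V$ spans $\Rd$ at every point.
\end{definition}

Finally, put $t_k=(1-2^{-k})T$ for $k\ge0$. Let $\mathcal S$ be the set of smooth
controls $v:I\to U$ that vanish near $T$ and near every $t_k$. A \textbf{mixture}
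on $[s,s']$ is a finite family $(\nu_j,v_j)$ of nonnegative measures $\nu_j$ and
controls $v_j\in\mathcal S$. Its initial measure, final measure and cost are
\[
\sum_j\nu_j,\qquad\sum_j(\Phi^{v_j}_{s,s'})_\#\nu_j,\qquad
\sum_j\int J_{s,s'}(x,v_j)\,d\nu_j(x).
\]

\section{Analysis}

We first prove the equivalence with smooth feedback laws. We then treat the
convexified problem, and end with counterexamples.

\subsection{Equivalence between Kantorovich and Smooth Benamou-Brenier
Formulation}

We begin with the easy inequalities. The first one is from \cite{E}.

\begin{lemma}\label{lem:easy}
We have $\Ck\le\Cb\le\Cs$ and $\Ck\le\Cm\le\Cs$. If a smooth feedback has finite
cost, then $X_T(x):=\lim_{t\uparrow T}X_t(x)$ exists for $\mu_0$-almost every $x$.
Moreover, $(X_t)_\#\mu_0$, $t\in I$, is the only narrowly continuous weak solution
of \eqref{eq:ce} that starts at $\mu_0$.
\end{lemma}

\begin{proof}
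An admissible pair satisfies $\iint|f(x,u)|/(1+|x|)\,d\mu_t\,dt<\infty$. By the
superposition principle \cite[Theorem 3.4]{AmC}, there is then a probability
measure on the absolutely continuous solutions of
$\dot\omega=f(\omega,u(t,\omega))$ whose time marginals are the $\mu_t$. Integrating
\[
c(\omega(0),\omega(T))\le\int_0^TL\big(t,\omega(t),u(t,\omega(t))\big)\,dt
\]
against this measure gives $\Ck\le\Cb$. The inequality $\Ck\le\Cm$ is clear.

Let $u$ be a smooth feedback of finite cost. By coercivity, for $\mu_0$-almost
every $x$ the control $v_x(t)=u(t,X_t(x))$ belongs to $L^p$. Thus
$X_t(x)=\Phi^{v_x}_{0,t}(x)$ has a limit at $T$, and
$c(x,X_T(x))\le J_{0,T}(x,v_x)$. If $u$ transports $\mu_0$ to $\mu_T$, then
$(X_T)_\#\mu_0=\mu_T$, and \eqref{eq:weak} follows from the chain rule along
trajectories. This gives $\Cm\le\Cs$ and $\Cb\le\Cs$.

Let $\hat\mu$ be any narrowly continuous solution starting at $\mu_0$. For $s<T$
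and $\varphi\in C_c^1(\Rd)$, test the equation on $[0,s]$ with
$\varphi\circ X_s\circ X_t^{-1}$. This gives $\hat\mu_s=(X_s)_\#\mu_0$, and the
case $s=T$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[(a)] Suppose $J_{s,s'}(x,v)<\infty$ for some $x$. Then $J_{s,s'}(\cdot,v)$ is
finite and continuous. There are $v_m\in\mathcal S$ such that $v_m\to v$ in
$L^1(s,s')$ and $J_{s,s'}(\cdot,v_m)\to J_{s,s'}(\cdot,v)$ locally uniformly.
\item[(b)] If $\Psi_m,\Psi$ are diffeomorphisms of $\Rd$ and $\Psi_m\to\Psi$ in
$C^1_{\rm loc}$, then $\|(\Psi_m)_\#g-\Psi_\#g\|\to0$ for every $g\in L^1(\Rd)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell=L(0,0,\cdot)$. By locally uniform growth, $J_{s,s'}(x,v)$ is finite
if and only if $\ell(v)$ is integrable. Suppose that $x_m\to x$, that $v_m\to v$ in
$L^1$, and that the functions $\ell(v_m)$ have an integrable majorant. Then
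$J_{s,s'}(x_m,v_m)\to J_{s,s'}(x,v)$, by dominated convergence along almost
everywhere convergent subsequences. Taking $v_m=v$ gives continuity. Taking
$v_m=v1_{\{|v|\le m\}}$ reduces the approximation to bounded $v$. For bounded $v$,
set $v$ equal to zero within distance $2/m$ of the closed null set
$\{T,t_0,t_1,\dots\}$ and mollify at scale $1/m$. The resulting controls are
uniformly bounded, and they take values in $U$ by convexity.

(b) By density we may take $g\in C_c(\Rd)$ with $g\ge0$. With $h=\Psi_\#g$, the
norm in question equals $\|g-(h\circ\Psi_m)|\det D\Psi_m|\|$. The second function
converges pointwise to $g$ and has the same integral, so Scheff\'e's lemma applies.
\end{proof}

The next proposition needs neither controllability nor continuity of the cost.

\begin{proposition}\label{prop:key}
\textbf{(Transport plans to open-loop mixtures)} Let $s<T$. Let $\gamma$ be a
nonnegative measure on $\Rd\times\Rd$ with absolutely continuous marginals $r,r'$
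and with $\int c_s\,d\gamma<\infty$. For every $\delta>0$ there is a mixture on
$[s,T]$, made of compactly supported measures, such that
\begin{enumerate}
\item its initial measure is at most $r$ and its final measure is at most $r'$;
\item its total mass exceeds $\|\gamma\|-\delta$;
\item its cost is less than $\int c_s\,d\gamma+\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Phi^v=\Phi^v_{s,T}$ and $J=J_{s,T}$. Let
$\mathcal C\subset L^1(\Rd)\times L^1(\Rd)\times\R$ be the convex cone generated by
$(0,0,1)$ and the triples
\[
\Big(g,\ \Phi^v_\#g,\ \int J(x,v)g(x)\,dx\Big),
\]
where $v\in\mathcal S$ and $g\in L^1$ is nonnegative with compact support. We
claim that $(r,r',\int c_s\,d\gamma)$ lies in the closure of $\mathcal C$.

Otherwise, the Hahn-Banach theorem gives bounded Borel functions $\varphi,\psi$
and a number $\lambda\ge0$ such that
\begin{equation}\label{eq:sep1}
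\int\varphi\,r\,dx+\int\psi\,r'\,dy>\lambda\int c_s\,d\gamma,
\end{equation}
while, for all $g$ and $v$ as above,
\begin{equation}\label{eq:sep2}
\int\big[\varphi(x)+\psi(\Phi^v(x))\big]g(x)\,dx\le\lambda\int J(x,v)g(x)\,dx .
\end{equation}
By Lemma \ref{lem:approx}, inequality \eqref{eq:sep2} extends to every control of
finite cost.

Let $x$ be a Lebesgue point of $\varphi$, let $y$ be a Lebesgue point of $\psi$,
and let $v$ be a control of finite cost with $\Phi^v(x)=y$. Since $\Phi^v$ is a
diffeomorphism, for small $\eps$ we have
\[
\eps^{-d}\int_{B(x,\eps)}|\psi\circ\Phi^v-\psi(y)|
\le C\eps^{-d}\int_{B(y,C\eps)}|\psi-\psi(y)|,
\]
and the right side tends to zero with $\eps$. Take for $g$ the normalized
indicator function of $B(x,\eps)$ in \eqref{eq:sep2}. As $J(\cdot,v)$ is
continuous, we get $\varphi(x)+\psi(y)\le\lambda J(x,v)$ in the limit. Therefore
\[
\varphi(x)+\psi(y)\le\lambda c_s(x,y)
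\]
for \emph{every} pair of Lebesgue points with $c_s(x,y)<\infty$. The marginals of
$\gamma$ are absolutely continuous, so $\gamma$ is concentrated on such pairs.
Integration contradicts \eqref{eq:sep1}, which proves the claim.

Hence there is a mixture $(g_j,v_j)$ with cost less than
$\int c_s\,d\gamma+\delta$ whose initial and final densities $G,G'$ satisfy
$\|G-r\|+\|G'-r'\|<\delta/2$. Put $\theta=\min(1,r/G)$ and $\theta'=\min(1,r'/G')$,
with value $1$ where the denominator vanishes. Replace $g_j$ by
$g_j\,\theta\,(\theta'\circ\Phi^{v_j})$. The new initial and final densities are at
most $r$ and $r'$, and the cost has not increased. Since
$1-\theta\theta'\le(1-\theta)+(1-\theta')$, the mass removed is at most
$\int(G-r)^++\int(G'-r')^+<\delta/2$. As $\|G\|>\|\gamma\|-\delta/2$, the proof is
complete.
\end{proof}

To treat singular initial measures we need bounded controls that spread mass in
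all directions in a short time.

\begin{lemma}\label{lem:nonsing}
Suppose the rank condition holds. Let $K\subset\Rd$ be compact and let $s<\sigma$.
There are $v^*,w_1,\dots,w_q\in C_c^\infty((s,\sigma);\R^n)$ with the following
properties. For $z$ in the open unit ball $\mathbb B$ of $\R^q$, the control
$v^z=v^*+\sum_lz_lw_l$ takes values in $U$ and satisfies $|v^z|\le1$. For every
$x\in K$, the map $z\mapsto\Phi^{v^z}_{s,\sigma}(x)$ is a submersion on $\mathbb B$.
\end{lemma}

\begin{proof}
Choose $r\in(0,1/2)$ such that $U$ contains the closed ball of radius $2r$ about
$0$. Choose a measurable control $\bar v$ with values in $\{0,re_1,\dots,re_n\}$
that takes each of these values on a set of positive measure in every subinterval
of $(s,\sigma)$. We claim that, for every $x$, the differential of
$v\mapsto\Phi^v_{s,\sigma}(x)$ at $\bar v$ is surjective.

If not, there is a nonzero solution $\xi(t)$ of the adjoint equation along the
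trajectory $\omega$ such that the continuous functions
$h_g(t)=\langle\xi(t),g(\omega(t))\rangle$ vanish identically for
$g=f_1,\dots,f_n$. For every smooth vector field $g$,
\[
\dot h_g=h_{[f_0,g]}+\sum_{i=1}^n\bar v_i\,h_{[f_i,g]}\qquad\text{almost everywhere.}
\]
If $h_g\equiv0$, then each of the functions $h_{[f_0,g]}$ and
$h_{[f_0,g]}+rh_{[f_i,g]}$ vanishes on a dense set, and hence everywhere. By
induction $\xi(t)$ annihilates $\mathcal V$, which contradicts the rank condition.

The differential, as a bounded operator $L^1\to\Rd$, depends continuously on
$(x,v)\in\Rd\times L^1$. By compactness of $K$, there are finitely many
$w_l\in C_c^\infty$ whose images span $\Rd$ for all $x\in K$ and all $v$ in an
$L^1$-neighborhood of $\bar v$. Choose $v^*\in C_c^\infty$ in this neighborhood
with $|v^*|\le r$, and multiply the $w_l$ by a small constant.
\end{proof}

A mixture may send particles at the same point in different directions. We now
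show that one smooth feedback can nevertheless imitate it.

\begin{proposition}\label{prop:fb}
\textbf{(Open-loop mixtures to smooth feedback)} Let $(\nu_j,v_j)_{j=0}^N$ be a
mixture on $[s,s']$ whose controls vanish near $s$ and $s'$. Suppose that $v_0=0$
and that $\nu_1,\dots,\nu_N$ have compact support. Let $\nu$ be its initial
measure, with $\|\nu\|\le1$, let $\nu'$ be its final measure, and let $E<\infty$ be
its cost. Assume that
\begin{enumerate}
\item[(i)] $\nu$ is absolutely continuous, or
\item[(ii)] $\nu$ is atomless and the rank condition holds.
\end{enumerate}
Then there are a compact set $K$ and feedback laws
$u^m\in C_c^\infty((s,s')\times\Rd;U)$ whose flows move $\nu$ to measures $\nu^m$
at costs $E^m$, such that $\nu^m=\nu'$ outside $K$ and $\limsup_mE^m\le E$.
Moreover, $\nu^m\to\nu'$ in total variation in case (i), and narrowly in case (ii).
\end{proposition}

\begin{proof}
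Let $R\ge1$ bound all the $|v_j|$. Call a trajectory on a subinterval of $[s,s']$
{\it slow} if its control is bounded by $R$. Let $B_0$ be an open ball containing
$\supp\nu_j$ for all $j\ge1$. By Gronwall's lemma there are open balls
$B_0\subset B_1\subset B_2\subset B_3$ such that a slow trajectory that meets
$\overline{B_i}$ stays in $B_{i+1}$, for $i=0,1,2$. Put
\[
K=\overline{B_3},\qquad\Lambda=T\sup\{L(t,x,u):t\in I,\ x\in K,\ u\in U,\ |u|\le R\}.
\]
Our feedback laws will be bounded by $R$, and they will vanish along every
uncontrolled trajectory that is outside $B_2$ at time $s$. The part of $\nu$
outside $B_2$ belongs to $\nu_0$, so it will move exactly as in the mixture. We
discard it and assume that $\nu$ is concentrated on $B_2$. All the relevant
trajectories then stay in $K$.

\smallskip
{\it Step 1: absolutely continuous measures.} Let $\sigma\in[s,s')$ be a time near
which all the $v_j$ vanish. Let $\lambda_0,\dots,\lambda_N$ be absolutely
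continuous, with $\lambda_0$ concentrated on $B_2$ and the others on $B_0$. Suppose
that $\lambda=\sum_j\lambda_j$ has mass at most one. We claim that for every
$\delta>0$ there is a feedback in $C_c^\infty((\sigma,s')\times B_1;U)$, bounded by
$R$, with the following properties. It moves $\lambda$ to within $\delta$, in total
variation, of the final measure of the mixture $(\lambda_j,v_j)$ on $[\sigma,s']$.
Its cost exceeds the cost of that mixture by at most $\delta$. Taking $\sigma=s$
and $\lambda_j=\nu_j$ then proves case (i).

Fix a small $\eta>0$. Choose smooth nonnegative functions $g_j$ with
$\sum_j\|g_j-\lambda_j\|\le\eta$, such that $g_0>0$ everywhere and
$g_j\in C_c^\infty(B_0)$ for $j\ge1$. Define
\[
\rho_j(t)=(\Phi^{v_j}_{\sigma,t})_\#g_j,\qquad\rho=\sum_j\rho_j>0,\qquad
w_j=\frac{\rho_j}{\rho},\qquad\bar u=\sum_jw_jv_j .
\]
These functions are smooth, and $\bar u$ has compact support in
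$(\sigma,s')\times B_1$. Since $f$ is affine in the control, $\rho$ is a classical
solution of the continuity equation with feedback $\bar u$. So the flow $\bar X$ of
$\bar u$ satisfies $\|(\bar X_t)_\#\lambda-\rho(t)\|\le\eta$ for all $t$. In
particular, $(\bar X_{s'})_\#\lambda$ is within $2\eta$ of the final measure of the
mixture. With $\bar L(t,x)=\sum_jw_j(t,x)L(t,x,v_j(t))$, we also get
\begin{equation}\label{eq:Lbar}
\begin{split}
\int_\sigma^{s'}\!\!\int\bar L\,d(\bar X_t)_\#\lambda\,dt
&\le\sum_j\int_\sigma^{s'}\!\!\int_KL(t,x,v_j(t))\rho_j\,dx\,dt+\Lambda\eta\\
&\le\sum_j\int J_{\sigma,s'}(x,v_j)\,d\lambda_j+2\Lambda\eta .
\end{split}
\end{equation}
If $L$ is convex in $u$, then $L(t,x,\bar u)\le\bar L$ and the claim follows.

In general we use chattering. Put $W_{-1}=0$ and $W_j=w_0+\dots+w_j$. Let
$\zeta\ge0$ be smooth and $1$-periodic, with $\int_0^1\zeta=1$, and suppose it
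vanishes at distance at least $\eta$ from the integers. Set
\[
\hat u(t,x,\theta)=\sum_jv_j(t)\int_{W_{j-1}(t,x)}^{W_j(t,x)}\zeta(\theta-r)\,dr .
\]
This smooth function is a convex combination of the $v_j(t)$. It is $1$-periodic
in $\theta$ with mean $\bar u$, and it vanishes when $(t,x)$ lies outside a compact
subset of $(\sigma,s')\times B_1$. It equals $v_j(t)$ when
$W_{j-1}+\eta\le\theta\le W_j-\eta$. Hence, for $x\in K$,
\begin{equation}\label{eq:chat}
\int_0^1L(t,x,\hat u(t,x,\theta))\,d\theta\le\bar L(t,x)+2(N+1)\eta\Lambda/T .
\end{equation}
Consider the feedback $\hat u(t,x,mt)$ for large $m$. We apply the periodic
averaging theorem \cite[Chapter 2]{SVM} to the closed-loop equation together with
its variational equation. It shows that the flows converge to $\bar X_t$ in
$C^1_{\rm loc}$, uniformly in $t$. By Lemma \ref{lem:approx}(b), the final measures
converge in total variation to $(\bar X_{s'})_\#\lambda$. For a continuous function
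$F(t,\theta)$ that is $1$-periodic in $\theta$, we have
$\int F(t,mt)\,dt\to\int\!\int_0^1F\,d\theta\,dt$. So by bounded convergence the
costs converge to the integral of the left side of \eqref{eq:chat} against
$d(\bar X_t)_\#\lambda\,dt$. By \eqref{eq:Lbar}, the claim follows on taking $\eta$
small and then $m$ large.

\smallskip
{\it Step 2: atomless measures.} Fix $\varphi_1,\dots,\varphi_P\in C_c(\Rd)$ bounded
by $1$, and fix $0<\delta<1/(P+1)$. Since $\nu$ is atomless and inner regular,
there are finitely many disjoint compact sets $K_i\subset B_2$, with union $K_*$,
such that
\[
\nu(K_i)\le\delta^2,\qquad\nu(B_2\setminus K_*)\le\delta .
\]
Choose $\chi_i\in C_c^\infty(B_2;[0,1])$ with disjoint supports and with $\chi_i=1$
near $K_i$. Choose $\sigma\in(s,s+\delta)$ so close to $s$ that all the $v_j$
vanish near $[s,\sigma]$ and that, during $[s,\sigma]$:
\begin{itemize}
\item slow trajectories starting in $K_i$ stay in $\{\chi_i=1\}$;
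\item slow trajectories starting in $\supp\nu_j$, $j\ge1$, stay in $B_0$;
\item slow trajectories starting outside $B_2$ do not reach any $\supp\chi_i$.
\end{itemize}
Let $v^z$ be given by Lemma \ref{lem:nonsing} for the compact set $K_*$. Let the
$z^i$ be independent and uniformly distributed in $\mathbb B$. On $[s,\sigma]$ use
the random feedback $\sum_i\chi_i(x)v^{z^i}(t)$, which takes values in $U$. Its
flow map $Y$ agrees on $K_i$ with $\Phi^{v^{z^i}}_{s,\sigma}$. By the submersion
property, $Y(x)$ has an absolutely continuous law for each $x\in K_*$. Hence the
averaged measures
\[
\lambda_j=\mathbb E\big[Y_\#(\nu_j|_{K_*})\big]
\]
are absolutely continuous, and they satisfy the hypotheses of Step 1. On
$[\sigma,s']$ use the feedback that Step 1 provides for them, with tolerance
$\delta$. This feedback is not random. Let $X$ be its flow map, and let $G(x)$ be
the cost of its trajectory from $x$. We have $0\le G\le\Lambda$ on $B_2$.

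Let $F$ be one of the $P+1$ functions $\varphi_l\circ X$ and $G/(1+\Lambda)$. Then
\[
\int_{K_*}F\circ Y\,d\nu=\sum_i\int_{K_i}F\circ Y\,d\nu
\]
is a sum of independent random variables, the $i$-th of which is bounded by
$\nu(K_i)$. Its mean is $\int F\,d\lambda$, and its variance is at most
$\sum_i\nu(K_i)^2\le\delta^2$. By Chebyshev's inequality, it differs from its mean
by more than $\sqrt\delta$ with probability at most $\delta$. So there is a
realization of the $z^i$ for which all $P+1$ differences are at most $\sqrt\delta$.
Fix it, and concatenate the two feedback laws.

The mass outside $K_*$ and the cost on $[s,\sigma]$ contribute $O(\delta)$, with
constants that depend only on $\Lambda$ and $T$. Thus the final measure of our
feedback, tested against each $\varphi_l$, is within $O(\sqrt\delta)$ of that of
the mixture $(\lambda_j,v_j)$ on $[\sigma,s']$. Its cost exceeds the cost of that
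mixture by at most $O(\sqrt\delta)$.

Now let $\delta\to0$. The measures $\lambda_j$ converge narrowly to $\nu_j$, and all
are concentrated on $B_2$. Also $\Phi^{v_j}_{\sigma,s'}\to\Phi^{v_j}_{s,s'}$ and
$J_{\sigma,s'}(\cdot,v_j)\to J_{s,s'}(\cdot,v_j)$ uniformly on $\overline{B_2}$. So
the final measure and the cost of $(\lambda_j,v_j)$ converge to $\nu'$ and $E$. A
diagonal argument, with $(\varphi_l)$ dense in the unit ball of $C_c(\Rd)$, proves
case (ii).
\end{proof}

The two propositions already give an approximate result that needs no
controllability.

\begin{corollary}
Let $\mu_0,\mu_T$ be absolutely continuous, with $\Ck<\infty$ and
$\int J_{0,T}(x,0)\,d\mu_0<\infty$. Then there are feedback laws in
$C_c^\infty((0,T)\times\Rd;U)$ whose final measures converge to $\mu_T$ in total
variation and whose costs have upper limit at most $\Ck$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:key} to a nearly optimal coupling. Give the zero
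control to the missing part of $\mu_0$, whose cost tends to zero with $\delta$.
Then apply Proposition \ref{prop:fb}(i) on $[0,T]$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\textbf{(Equivalence of Kantorovich and smooth Benamou-Brenier formulation)}
Let Assumptions \ref{as:f}, \ref{as:L} and \ref{as:ctrl} hold for the probability
measures $\mu_0,\mu_T$. Suppose that
\begin{enumerate}
\item[(i)] $\mu_0$ and $\mu_T$ are absolutely continuous, or
\item[(ii)] $\mu_0$ is atomless, the rank condition holds, and $c_s$ is finite and
continuous for every $s\in[0,T)$.
\end{enumerate}
Then
\[
\Ck=\Cm=\Cb=\Cs<\infty .
\]
In particular, for every $\eps>0$ there is a smooth feedback that transports
$\mu_0$ exactly to $\mu_T$ with cost at most $\Ck+\eps$. For this feedback the
continuity equation has a unique narrowly continuous solution starting at $\mu_0$.
In case (i) this solution is absolutely continuous at every time.
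\end{theorem}

\begin{proof}
By Lemma \ref{lem:easy}, it suffices to construct the feedback. Define the
cost-to-go
\[
C_k(\nu)=\inf_{\gamma\in\Pi(\nu,\mu_T)}\int c_{t_k}\,d\gamma,\qquad\text{so that }
C_0(\mu_0)=\Ck .
\]
Suppose that a smooth compactly supported feedback on $[0,t_k]$ has moved $\mu_0$
to $\nu$. We claim that, for every $\eps'>0$, there is a feedback in
$C_c^\infty((t_k,t_{k+1})\times\Rd;U)$ that moves $\nu$ to a measure $\nu^+$ at a
cost $E^+$ such that
\begin{equation}\label{eq:step}
E^++C_{k+1}(\nu^+)\le C_k(\nu)+\eps' .
\end{equation}

Write $s=t_k$ and $s'=t_{k+1}$. The measure $\nu$ is the image of $\mu_0$ under a
diffeomorphism that agrees with $\Phi^0_{0,s}$ outside a compact set. So $\nu$ is
absolutely continuous in case (i) and atomless in case (ii), and it agrees with
$(\Phi^0_{0,s})_\#\mu_0$ outside a compact set. By Assumption \ref{as:ctrl}, the
locally bounded functions $a_s$ and
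\[
h(x)=J_{s,s'}(x,0)+a_{s'}(\Phi^0_{s,s'}(x))
\]
are therefore $\nu$-integrable. In particular, $C_k(\nu)<\infty$. Fix
$\gamma\in\Pi(\nu,\mu_T)$ with $\int c_s\,d\gamma<C_k(\nu)+\eps'/4$.

\smallskip
{\it Step 1: an open-loop step.} We find a mixture $(\nu_j,v_j)_{j=0}^N$ on
$[s,s']$ as in Proposition \ref{prop:fb}, with initial measure $\nu$, whose final
measure $\nu'$ and cost $E$ satisfy
\begin{equation}\label{eq:open}
E+C_{k+1}(\nu')<C_k(\nu)+\eps'/2 .
\end{equation}

In case (i), let $(\nu_j,v_j)_{j=1}^N$ be the mixture on $[s,T]$ given by
Proposition \ref{prop:key} for $\gamma$. The nonnegative measures
\[
\nu_0=\nu-\sum_{j\ge1}\nu_j,\qquad
\mu'=\mu_T-\sum_{j\ge1}(\Phi^{v_j}_{s,T})_\#\nu_j
\]
have the same mass, which is less than $\delta$. Put $v_0=0$ and stop the mixture
at time $s'$. To couple $\nu'$ with $\mu_T$, let the parts with $j\ge1$ continue
along their trajectories. Couple $(\Phi^0_{s,s'})_\#\nu_0$ with $\mu'$ by the
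normalized product measure. This gives
\[
E+C_{k+1}(\nu')\le\int c_s\,d\gamma+\delta+\int h\,d\nu_0+\int b_{s'}\,d\mu' .
\]
Since $\nu_0\le\nu$ and $\mu'\le\mu_T$, the last two integrals tend to zero with
$\delta$. This proves \eqref{eq:open}.

In case (ii), fix $\delta>0$. For each $(x,y)$ there is $v\in\mathcal S$ with
\begin{equation}\label{eq:dpp}
J_{s,s'}(x,v)+c_{s'}(\Phi^v_{s,s'}(x),y)<c_s(x,y)+\delta .
\end{equation}
Indeed, a nearly optimal control from $x$ to $y$ satisfies \eqref{eq:dpp}. By
Lemma \ref{lem:approx}(a) and the continuity of $c_{s'}$, so does an approximation
in $\mathcal S$. By continuity, \eqref{eq:dpp} persists near $(x,y)$ with the same
$v$. So any compact set $Q\subset\Rd\times\Rd$ can be partitioned into Borel sets
$Q_1,\dots,Q_N$ such that \eqref{eq:dpp} holds on $Q_j$ with a single control
$v_j$. Let $Q_0$ be the complement of $Q$, let $v_0=0$, and let $\nu_j$ be the
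first marginal of $\gamma|_{Q_j}$. The image of $\gamma$ under the map equal to
$(\Phi^{v_j}_{s,s'}(x),y)$ on $Q_j$ couples $\nu'$ with $\mu_T$. Hence
\[
E+C_{k+1}(\nu')\le\int c_s\,d\gamma+\delta+\int_{Q_0}\big[h(x)+b_{s'}(y)\big]\,d\gamma .
\]
Taking $Q$ large and $\delta$ small gives \eqref{eq:open}.

\smallskip
{\it Step 2: a feedback step.} Let $u^m,\nu^m,E^m$ and $K$ be given by Proposition
\ref{prop:fb} for this mixture. To obtain \eqref{eq:step}, it is enough to show
that
\begin{equation}\label{eq:usc}
\limsup_mC_{k+1}(\nu^m)\le C_{k+1}(\nu') .
\end{equation}
Let $(Z,Z')$ be a random pair whose law is any coupling of $\nu'$ and $\mu_T$. The
measures $\nu^m$ and $\nu'$ agree outside $K$, so they have the same mass on $K$.
Couple their restrictions to $K$ optimally, for the total variation distance in
case (i) and for the $1$-Wasserstein distance in case (ii). By gluing, we obtain
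random variables $Z_m$ with law $\nu^m$ such that $Z_m=Z$ when $Z\notin K$ and
$Z_m\in K$ when $Z\in K$. In case (i), $\mathbb P(Z_m\ne Z)\to0$. In case (ii),
$Z_m\to Z$ in probability and $c_{s'}$ is continuous. In both cases
$c_{s'}(Z_m,Z')\to c_{s'}(Z,Z')$ in probability. These variables are dominated by
\[
\sup_Ka_{s'}+a_{s'}(Z)+b_{s'}(Z') .
\]
This is integrable, because $\nu'$ is the sum of $(\Phi^0_{s,s'})_\#\nu_0$ and a
compactly supported measure, and $h\in L^1(\nu)$. Dominated convergence gives
\eqref{eq:usc}, and the claim is proved.

\smallskip
{\it Step 3: iteration.} Apply the claim for $k=0,1,\dots$ with
$\eps'=2^{-k-1}\eps$, and concatenate the feedback laws. Each one vanishes near the
ends of its interval, so the result is a smooth feedback $u$ in the sense of
Definition \ref{def:smooth}. Summing \eqref{eq:step} gives, for every $k$,
\begin{equation}\label{eq:sum}
\int_0^{t_k}\!\!\int L(t,x,u)\,d\mu_t\,dt+C_k(\mu_{t_k})\le\Ck+\eps .
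\end{equation}
So the cost of $u$ is at most $\Ck+\eps$. By Lemma \ref{lem:easy}, $\mu_t$ has a
narrow limit as $t\uparrow T$. It remains to identify this limit.

Let $\varphi\in C_c^1(\Rd)$. If a control $v$ steers $x$ to $y$ on $[t_k,T]$, then
\[
|\varphi(y)-\varphi(x)|\le C_\varphi\int_{t_k}^T(1+|v|)\,dt .
\]
For any $\kappa>0$ we have $|v|\le\kappa+\kappa^{1-p}|v|^p$. By coercivity,
\[
|\varphi(y)-\varphi(x)|\le C_\varphi\Big[(1+\kappa)(T-t_k)
+\kappa^{1-p}\,\frac{c_{t_k}(x,y)+\beta T}{\alpha}\Big].
\]
Integrate this against nearly optimal couplings of $\mu_{t_k}$ and $\mu_T$, whose
costs are bounded by \eqref{eq:sum}. Letting $k\to\infty$ and then
$\kappa\to\infty$ shows that $\int\varphi\,d\mu_{t_k}\to\int\varphi\,d\mu_T$. Hence
the limit is $\mu_T$. The last assertion of the theorem holds because $X_t$ is a
diffeomorphism for $t<T$.
\end{proof}

We next verify the hypotheses for three classes of systems. Recall that
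$f_1,\dots,f_n$ are {\it bracket-generating} if the Lie algebra they generate spans
$\Rd$ at every point.

\begin{corollary}\label{cor:cpt}
\textbf{(Systems controllable in short time)} Suppose that, for every $\tau>0$, any
two points can be joined in time $\tau$ by a bounded control. Then Assumption
\ref{as:ctrl} holds for all compactly supported $\mu_0,\mu_T$. If these are also
absolutely continuous, then $\Ck=\Cm=\Cb=\Cs$. This applies, with any drift $f_0$,
when $U=\R^n$ and $f_1,\dots,f_n$ are bracket-generating.
\end{corollary}

\begin{proof}
We first show that $c_s$ is locally bounded. Let $\tau=(T-s)/3$. Let $F_N$ be the
set of pairs that can be joined in time $\tau$ by a control with $|v|\le N$. These
sets cover $\R^{2d}$. They are closed, by weak-$*$ compactness, because $U$ is
closed and convex and the system is control-affine. By Baire's theorem, some $F_N$
contains a product $O\times O'$ of nonempty open sets.

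Fix $(x,y)$. A bounded control that steers $x$ into $O$ in time $\tau$ does the
same for all nearby points. A bounded control that steers a point of $O'$ to $y$ in
time $\tau$ maps $O'$ onto a neighborhood of $y$. So all pairs near $(x,y)$ are
joined in time $3\tau$ by uniformly bounded controls, and $c_s$ is locally bounded.
We may therefore take $b_s=0$ and
\[
a_s(x)=\sup\{c_s(x',y):|x'|\le|x|,\ y\in\supp\mu_T\}.
\]

The controllability claimed in the last sentence is classical, and we recall the
argument. By the Chow-Rashevskii theorem \cite[Chapter 3]{ABB}, the system without
its drift is controllable by bounded controls. Running such a control at high
speed makes the drift negligible. Hence the set reachable from $x$ at time $\tau/2$
is dense. By Lemma \ref{lem:nonsing} for the time-reversed system, the set of
points that can be steered to $y$ in time $\tau/2$ has nonempty interior. The two
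sets therefore meet.
\end{proof}

\begin{corollary}\label{cor:sr}
\textbf{(Sub-Riemannian energy)} Let $f_0=0$, $U=\R^n$ and $L=|u|^p$ with $p>1$.
Let $f_1,\dots,f_n$ be bracket-generating, with sub-Riemannian distance $d_{SR}$.
Suppose that $d_{SR}(0,\cdot)^p$ is integrable for $\mu_0$ and $\mu_T$, and that
$\mu_0$ is atomless. Then
\[
\Cs=T^{1-p}\inf_{\gamma\in\Pi(\mu_0,\mu_T)}\int d_{SR}^{\,p}\,d\gamma .
\]
\end{corollary}

\begin{proof}
The rank condition holds. By reparametrization, $c_s=(T-s)^{1-p}d_{SR}^{\,p}$, which
is finite and continuous by the Chow-Rashevskii theorem. Assumption \ref{as:ctrl}
holds with $a_s=b_s=2^{p-1}(T-s)^{1-p}d_{SR}(0,\cdot)^p$. Apply Theorem
\ref{thm:main}(ii).
\end{proof}

\begin{corollary}
\textbf{(Linear quadratic cost)} Let $f(x,u)=Ax+Bu$ satisfy the Kalman rank
condition, with $U=\R^n$. Let $L=\langle x,Q_1x\rangle+\langle u,Q_2u\rangle$, with
$Q_1$ positive semidefinite and $Q_2$ positive definite. If $\mu_0,\mu_T$ have
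finite second moments and $\mu_0$ is atomless, then $\Ck=\Cm=\Cb=\Cs$.
\end{corollary}

\begin{proof}
The rank condition is the Kalman condition. Each $c_s$ is a finite quadratic form
in $(x,y)$; see \cite{HPR}. Also $J_{0,s}(\cdot,0)$ is quadratic and $\Phi^0_{0,s}$
is linear. So Assumption \ref{as:ctrl} holds with $a_s$ and $b_s$ multiples of
$|\cdot|^2$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

\subsection{Convexification of the Benamou-Brenier Problem}

Let $\Cc$ be the infimum in \eqref{eq:bb} over the admissible pairs for which
$\mu_t=\rho(t,x)\,dx$ is absolutely continuous for every $t$. In the variables
$\rho$ and $m=u\rho$, the constraint \eqref{eq:weak} is linear and the cost is
$\iint\rho\,L(t,x,m/\rho)\,dx\,dt$. If $L$ is convex in $u$, this is a convex
problem. It is the convexified problem of \cite{E}, except that we impose no moment
condition on the curve $\mu_t$.

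Under the hypotheses of Theorem \ref{thm:main}(i) we already have $\Cc=\Ck$. For
convex running costs, much less controllability is needed.

\begin{theorem}\label{thm:conv}
\textbf{(Convexification under almost everywhere reachability)} Let Assumptions
\ref{as:f} and \ref{as:L} hold, with $L$ convex in $u$. Let $\mu_0,\mu_T$ be
absolutely continuous probability measures, and suppose that $c(x,y)<\infty$ for
$\mu_0\otimes\mu_T$-almost every $(x,y)$. Then
\[
\Ck=\Cb=\Cc .
\]
\end{theorem}

\begin{proof}
We have $\Ck\le\Cb\le\Cc$. So fix a coupling $\gamma_*$ of finite cost and
$\eps\in(0,1)$. We construct an absolutely continuous admissible pair with cost at
most $\int c\,d\gamma_*+2\eps$. Write $\pi=\mu_0\otimes\mu_T$.

\smallskip
{\it Step 1: a reserve of mass.} On quadruples $(x,y,x',y')$ define
\[
w=\frac{\eps}{1+c(x,y')+c(x',y)} .
\]
Under $\gamma_*\otimes\gamma_*$, both $(x,y')$ and $(x',y)$ have law $\pi$. So $w>0$
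almost everywhere. Define $\gamma_0$ by
\[
\int F\,d\gamma_0=\int\big[(1-w)F(x,y)+wF(x,y')\big]\,d(\gamma_*\otimes\gamma_*) .
\]
Since $w$ is invariant under the exchange of $(x,y)$ and $(x',y')$, the measure
$\gamma_0$ is a coupling of $\mu_0$ and $\mu_T$. Its cost is at most
$\int c\,d\gamma_*+\eps$. The second summand has an almost everywhere positive
density with respect to $\pi$. So there is a Borel set $H$ with $\pi(H)\ge9/10$ such
that $\gamma_0\ge\kappa\pi|_H$ for some $\kappa>0$.

Let $\mathcal G$ be the class of measures $\gamma$ of finite cost whose marginals
are at most $\mu_0$ and $\mu_T$, and which satisfy $\gamma\ge\kappa\pi|_H$ for some
$\kappa>0$. Thus $\gamma_0\in\mathcal G$.

\smallskip
{\it Step 2: rerouting through the reserve.} We claim that, for
$\gamma\in\mathcal G$ and $\eps'>0$, there are a mixture on $[0,T]$ and a measure
$\gamma^+\in\mathcal G$ such that:
\begin{itemize}
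\item the marginals of $\gamma$ are the sums of the marginals of $\gamma^+$ and the
initial and final measures of the mixture;
\item the cost of the mixture plus $\int c\,d\gamma^+$ is at most
$\int c\,d\gamma+\eps'$;
\item $\|\gamma^+\|\le\eps'$.
\end{itemize}
We may assume that $\kappa\le\eps'/4$. As $N\to\infty$, the sets
\[
A_N=\{x:\mu_T(c(x,\cdot)\le N)\ge\tfrac9{10}\},\qquad
A_N'=\{y:\mu_0(c(\cdot,y)\le N)\ge\tfrac9{10}\}
\]
increase to sets of full measure for $\mu_0$ and $\mu_T$ respectively. Write
$\gamma=\kappa\pi|_H+\gamma'+\gamma''$, where $\gamma'$ is the restriction of
$\gamma-\kappa\pi|_H$ to $A_N\times A_N'$. Take $N$ so large that
$\|\gamma''\|\le\eps'/4$.

Apply Proposition \ref{prop:key} to $\gamma'$, with $\delta\le\kappa/4$ and
$(1+2N)\delta\le\eps'$. Let $e,e'$ be the parts of the marginals of $\gamma'$ that
the mixture leaves unused. They have a common mass $\eta<\delta$, and they are
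concentrated on $A_N$ and $A_N'$. For $x\in A_N$ and $y\in A_N'$, the set
\[
H_{xy}=\{(x',y')\in H:\ c(x,y')\le N,\ c(x',y)\le N\}
\]
satisfies $\pi(H_{xy})\ge7/10$. Define a measure $\Theta$ of mass $\eta$ on
quadruples as follows. The pair $(x,y)$ is distributed according to
$e\otimes e'/\eta$, and $(x',y')$ according to $\pi$ conditioned on $H_{xy}$. If
$\eta=0$, put $\Theta=0$. Let $\Theta_{x'y'}$, $\Theta_{xy'}$ and $\Theta_{x'y}$ be
the marginals of $\Theta$ in the indicated variables. Then
$\Theta_{x'y'}\le2\eta\,\pi|_H\le\frac\kappa2\pi|_H$. Set
\[
\gamma^+=\gamma''+\kappa\pi|_H-\Theta_{x'y'}+\Theta_{xy'}+\Theta_{x'y}\ \ge\
\tfrac\kappa2\pi|_H .
\]
The marginals of $\gamma^+$ are those of $\gamma-\gamma'$ plus $e$ and $e'$. Its
cost is at most $\int c\,d(\gamma-\gamma')+2N\eta$, and its mass is at most
$\eps'/4+\kappa+\eta\le\eps'$. This proves the claim.

\smallskip
{\it Step 3: summation.} Iterate Step 2 starting from $\gamma_0$, with
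$\eps'=2^{-k}\eps$ at the $k$-th stage, and collect all the mixtures. The remaining
mass tends to zero. We obtain countably many absolutely continuous measures $\nu_j$
and controls $v_j\in\mathcal S$ such that
\[
\sum_j\nu_j=\mu_0,\qquad\sum_j(\Phi^{v_j}_{0,T})_\#\nu_j=\mu_T,\qquad
\sum_j\int J_{0,T}(x,v_j)\,d\nu_j\le\int c\,d\gamma_*+2\eps .
\]
Put $\rho_j(t)=(\Phi^{v_j}_{0,t})_\#\nu_j$ and $\rho=\sum_j\rho_j$. The curve $\rho$
is narrowly continuous, and $\rho(t)$ is absolutely continuous for every $t$. By
coercivity, $\sum_j\iint|v_j|\rho_j\,dx\,dt<\infty$. So $u=\sum_jv_j\rho_j/\rho$ is
defined $\rho\,dx\,dt$-almost everywhere and takes values in $U$. We set $u=0$
elsewhere. The weak formulations for the $\rho_j$ can be summed, which gives
\eqref{eq:weak} for $(\rho,u)$. By Jensen's inequality,
$L(t,x,u)\rho\le\sum_jL(t,x,v_j)\rho_j$. Hence the cost of $(\rho,u)$ is at most
$\int c\,d\gamma_*+2\eps$.
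\end{proof}

\subsection{Limits of the Results}\label{sec:ex}

A flow cannot split an atom, so $\mu_0$ cannot be arbitrary in Theorem
\ref{thm:main}(ii). Smoothness cannot in general extend to $t=T$, because a
diffeomorphism preserves the topology of the support. Nor is $\Cs$ attained in
general. For $\dot x=u$ on $\R$ with $L=u^2$, take $\mu_0$ uniform on $[-1,1]$ and
$\mu_T$ uniform on $[-2,-1]\cup[1,2]$. The unique optimal curve has disconnected
support at every positive time, so no smooth feedback produces it.

The next three examples concern the remaining hypotheses. In each of them $L=|u|^2$,
and Assumptions \ref{as:f} and \ref{as:L} hold.

\begin{example}
\textbf{(Reachability cannot be dropped)} Let $\theta\ge0$ be a smooth function that
is positive exactly on $(2,4)$. Let $T=5$ and $U=\R$, and consider
\[
\dot x_1=1,\qquad\dot x_2=u,\qquad\dot x_3=\theta(x_1)\sin^2x_2 .
\]
Let $\mu_0$ have a smooth density supported in $[0,1]^3$, and let $\mu_T$ be its
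translate by $(5,0,0)$. Steer $x_2$ to zero during $[0,1]$, wait, and steer it back
during $[4,5]$. This keeps $x_3$ constant, so $\Ck\le2$.

Now represent any admissible pair by random trajectories, as in Lemma
\ref{lem:easy}. The coordinate $x_3$ is nondecreasing, and it has the same law at
times $0$ and $T$. It is therefore almost surely constant. For $t\in(2,3)$ we have
$x_1(t)\in(2,4)$, and hence $\sin x_2(t)=0$. So $\mu_t$ is singular for all such
$t$, and $\Cc=\Cs=\infty$.
\end{example}

\begin{example}
\textbf{(Reachability in time $T$ does not give smooth feedback)} Let $\dot x=u$ with
$U=[-1,1]$ and $T=3$. Let $\mu_0$ be uniform on $[-1,1]$, and let $\mu_T$ be uniform
on $[-2,-1]\cup[1,2]$. The cost is bounded on the product of the supports, so
$\Ck=\Cc<\infty$ by Theorem \ref{thm:conv}. Suppose that a smooth feedback
transports $\mu_0$ to $\mu_T$. Then $\supp\mu_t=X_t([-1,1])$ is an interval. It lies
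within distance $T-t$ of $\supp\mu_T$, and it comes within that distance of both
components. This is impossible when $T-t<1$. Hence $\Cs=\infty$.
\end{example}

\begin{example}
\textbf{(Continuity of the cost cannot be dropped in case (ii))} This example
combines the discontinuous cost of Agrachev and Lee \cite{AL10} with the classical
three-segment example for the Monge problem. Let $T=1$ and $U=\R^4$, and consider
\[
\dot x_1=u_1,\qquad\dot x_2=\sin^2x_1+u_2\sin^3x_1,\qquad
\dot x_3=u_3\sin x_1,\qquad\dot x_4=u_4 .
\]
The control fields are bracket-generating. So the rank condition holds, and
Assumption \ref{as:ctrl} holds for compactly supported marginals by Corollary
\ref{cor:cpt}. Let $\mu_0$ be uniform on $\{(0,0,z,0):z\in[0,1]\}$, and let $\mu_T$ be
uniform on $\{(0,0,z,\pm1):z\in[0,1]\}$. Every trajectory between the supports has
$\|u_4\|_2\ge1$. Moving only $x_4$ therefore shows that $\Ck=1$.

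Suppose a trajectory between the supports changes $x_3$. Then $q=\sin x_1$ is not
identically zero. Since $q(0)=q(1)=0$ and $|\dot q|\le|u_1|$, we have
$\|q\|_\infty^2\le\|q\|_2\|u_1\|_2$. Since $x_2(0)=x_2(1)$,
\[
\|q\|_2^2=-\int_0^1u_2q^3\,dt\le\|u_2\|_2\|q\|_\infty^2\|q\|_2
\le\|u_1\|_2\|u_2\|_2\|q\|_2^2 .
\]
Thus $\|u_1\|_2^2+\|u_2\|_2^2\ge2$, and the trajectory costs at least $3$.

Let $S$ be a transport map, and let $A_\pm$ be the set of $z$ with
$S(0,0,z,0)=(0,0,z,\pm1)$. Comparing the densities of $\mu_0$ and $\mu_T$ gives
$|A_\pm|\le|A_\pm|/2$, so both sets are null. Hence $S$ changes $x_3$ almost
everywhere, and $\Cs\ge\Cm\ge3>1=\Ck$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AEG} D.~O. Adu, K.~Elamvazhuthi and B.~Gharesifard. From Schr\"odinger
bridge to optimal transport over sub-Riemannian manifolds. arXiv:2605.11429, 2026.

\bibitem{ABB} A.~Agrachev, D.~Barilari and U.~Boscain. {\it A Comprehensive
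Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2020.

\bibitem{AC} A.~Agrachev and M.~Caponigro. Controllability on the group of
diffeomorphisms. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26, 2009.

\bibitem{AL09} A.~Agrachev and P.~Lee. Optimal transportation under nonholonomic
constraints. {\it Trans. Amer. Math. Soc.} 361, 2009.

\bibitem{AL10} A.~Agrachev and P.~Lee. Continuity of optimal control costs and its
application to weak KAM theory. {\it Calc. Var. Partial Differential Equations} 39,
2010.

\bibitem{AmC} L.~Ambrosio and G.~Crippa. Continuity equations and ODE flows with
non-smooth velocity. {\it Proc. Roy. Soc. Edinburgh Sect. A} 144, 2014.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. {\it Gradient Flows in Metric
Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{BS} M.~Beiglb\"ock and W.~Schachermayer. Duality for Borel measurable cost
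functions. {\it Trans. Amer. Math. Soc.} 363, 2011.

\bibitem{BB} J.-D. Benamou and Y.~Brenier. A computational fluid mechanics solution
to the Monge-Kantorovich mass transfer problem. {\it Numer. Math.} 84, 2000.

\bibitem{Ber} P.~Bernard. Young measures, superposition and transport. {\it Indiana
Univ. Math. J.} 57, 2008.

\bibitem{CV} M.~Caponigro and A.~Vicari. Transport maps as flows of control-affine
systems. {\it J. Dyn. Control Syst.} 31, 2025.

\bibitem{CLOS} G.~Cavagnari, S.~Lisini, C.~Orrieri and G.~Savar\'e. Lagrangian,
Eulerian and Kantorovich formulations of multi-agent optimal control problems:
equivalence and Gamma-convergence. {\it J. Differential Equations} 322, 2022.

\bibitem{CGP} Y.~Chen, T.~T. Georgiou and M.~Pavon. Optimal transport over a linear
dynamical system. {\it IEEE Trans. Automat. Control} 62, 2017.

\bibitem{CGPi} G.~Citti, M.~Galeotti and A.~Pinamonti. Benamou-Brenier and
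Kantorovich are equivalent on sub-Riemannian manifolds with no abnormal geodesics.
arXiv:2507.20959, 2025.

\bibitem{Cor} J.-M. Coron. Linearized control systems and applications to smooth
stabilization. {\it SIAM J. Control Optim.} 32, 1994.

\bibitem{DMR} M.~Duprez, M.~Morancey and F.~Rossi. Approximate and exact
controllability of the continuity equation with a localized vector field. {\it SIAM
J. Control Optim.} 57, 2019.

\bibitem{EJM} A.~Einav, Y.~Jiang and A.~R. M\'esz\'aros. On the equivalence between
static and dynamic optimal transport governed by linear control systems.
arXiv:2505.17570, 2025.

\bibitem{E} K.~Elamvazhuthi. Benamou-Brenier formulation of optimal transport for
nonlinear control systems on $\Rd$. arXiv:2407.16088, 2024.

\bibitem{Efm} K.~Elamvazhuthi. Flow matching for measure transport and feedback
control of control-affine systems. arXiv:2510.02706, 2025.

\bibitem{ELLO} K.~Elamvazhuthi, S.~Liu, W.~Li and S.~Osher. Dynamical optimal
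transport of nonlinear control-affine systems. {\it J. Comput. Dyn.} 10, 2023.

\bibitem{FR} A.~Figalli and L.~Rifford. Mass transportation on sub-Riemannian
manifolds. {\it Geom. Funct. Anal.} 20, 2010.

\bibitem{FS} P.~Friz and A.~Shekhar. Doob-Meyer for rough paths. {\it Bull. Inst.
Math. Acad. Sin. (N.S.)} 8, 2013.

\bibitem{HPR} A.~Hindawi, J.-B. Pomet and L.~Rifford. Mass transportation with LQ
cost functions. {\it Acta Appl. Math.} 113, 2011.

\bibitem{KL} B.~Khesin and P.~Lee. A nonholonomic Moser theorem and optimal
transport. {\it J. Symplectic Geom.} 7, 2009.

\bibitem{Pra} A.~Pratelli. On the equality between Monge's infimum and Kantorovich's
minimum in optimal mass transportation. {\it Ann. Inst. H. Poincar\'e Probab.
Statist.} 43, 2007.

\bibitem{SVM} J.~A. Sanders, F.~Verhulst and J.~Murdock. {\it Averaging Methods in
Nonlinear Dynamical Systems}. Springer, 2nd edition, 2007.

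\bibitem{Son} E.~D. Sontag. Universal nonsingular controls. {\it Systems Control
Lett.} 19, 1992.

\end{thebibliography}
\end{document}
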